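# Distributionally Robust Free Energy with Perception: When Linear Policies Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust free energy principle tells an agent how to act when its trained model is wrong, provided that it sees the state. With hidden states, the free energy contains the information gained through the senses, and the worst-case environment solves a non-concave problem. Here we solve the finite-horizon problem for linear-Gaussian trained models with trusted linear-Gaussian sensors, Gaussian preferences and quadratic losses. The true dynamics may be nonlinear, non-Gaussian and reactive to the whole past. Ambiguity is their Kullback–Leibler divergence from the trained model, accumulated along the trajectory. When ambiguity has a price, a linear-Gaussian policy is optimal among all policies, at every price, and is found by finite-dimensional convex optimization. The same holds for teams with partially nested information. Under a hard ambiguity radius, linear-Gaussian policies are optimal under an explicit condition, and asymptotically optimal over many copies of the task at every radius. An example shows that they can otherwise be beaten. The main tool is a sharp Gaussian strong data-processing inequality that holds under arbitrary feedback.

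## Introduction

Agents are trained on models and deployed in environments that differ from them. Shafiei, Jesawada, Friston and Russo [1] address this mismatch with a distributionally robust free energy principle, DR-FREE. Its agent minimizes the largest free energy over a Kullback–Leibler (KL) neighbourhood of the trained model. They compute the policy when the state is observed, and they name integration with perception and learning as their first open direction.

Perception is central to the free energy principle. In active inference [2], states are hidden, preferences concern sensations, and information about the state lowers the free energy. This creates two obstacles for a robust version.

First, the method of [1] rests on a cancellation: the entropy in the objective is the same as the entropy in the ambiguity constraint. With a noisy sensor, one is an entropy of sensations and the other an entropy of hidden causes. What remains is the maximization of a convex functional over an infinite-dimensional set. This obstacle already arises without control, where it led Go and Isaac [3] to replace the worst-case information gain with an affine relaxation.

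Second, the environment can react to the agent. Actions can then change how informative later sensations are, so nonlinear probing might pay. The known theorems on linear policies in robust control [4–7] concern objectives that are linear in the law of the environment, and they do not cover this case.

We overcome both obstacles for linear-Gaussian trained models with trusted sensors, Gaussian preferences, quadratic losses and ambiguity accumulated along the trajectory. The key fact is that an environment using feedback cannot make its departure from a Gaussian model more visible, per unit of divergence, than a deterministic bias can. It follows that the worst environment for a linear policy is Gaussian. It also follows that, when ambiguity is priced, no nonlinear policy improves on the best linear one. We then show how much of this survives under a hard radius.

## Results

**The robust principle with perception.** The agent takes actions $u$, the hidden state is $x$, and the sensor returns $y$. For a policy $\pi$ and an environment $p$, the free energy is

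$$F(\pi,p)=D_{\rm KL}\big(p(y,u)\,\|\,q(y,u)\big)+\mathbb E\,c(x,u).\tag{1}$$

Here $p(y,u)$ is the law of the sensorimotor trajectory, $q$ is a Gaussian generative model and $c$ is a quadratic loss. This is the objective of [1] with sensations in place of states in the complexity term. Up to a constant, it equals expected surprise plus expected loss, minus policy entropy, minus information gain.

Let $D(\pi,p)$ be the expected sum, over time, of the KL divergences of the true transitions from the trained ones. We consider priced ambiguity and a hard radius:

$$J_\lambda(\pi)=\sup_{p:\,D(\pi,p)<\infty}\big[F(\pi,p)-\lambda D(\pi,p)\big],\qquad R_\eta(\pi)=\sup_{p:\,D(\pi,p)\le\eta}F(\pi,p).\tag{2}$$

The agent minimizes one of these over all randomized policies. The model and its assumptions, used throughout, are in Methods.

**Feedback does not make model errors more visible.** Only part of the divergence between an environment and a Gaussian model reaches the senses. Theorem 1 shows that this fraction is at most $s/(1+s)$, where $s$ is the largest total signal-to-noise ratio in any hidden direction. The environment may choose each disturbance after seeing the whole past, including past sensor noise. A deterministic bias already attains the bound.

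**The worst environment for a linear policy is Gaussian.** For $\lambda<1$, the functional $F-\lambda D$ is in general not concave in the environment. Nevertheless, for every linear-Gaussian policy and every radius, a linear-Gaussian environment is worst and there is no duality gap (Theorem 2). The best linear-Gaussian policy therefore solves a finite-dimensional convex program.

**Linear-Gaussian policies are optimal at every price.** Theorem 3, our main result, states that

$$\inf_{\text{all policies }\pi}J_\lambda(\pi)=\min_{\text{linear-Gaussian }\pi}J_\lambda(\pi)\qquad\text{for every }\lambda>0.$$

The value is finite above an explicit critical price $\lambda_\infty$ and infinite below it. The theorem also covers teams in which each member knows the actions that affect its readings, and the information on which those actions were based.

**A hard radius can reward nonlinearity, but not at scale.** The convex program returns a price along with a policy. If that price exceeds $1$, the policy is optimal among all policies for the hard radius. This happens at every radius when $\lambda_\infty>1$. In general a nonlinear policy can do strictly better, even with one hidden variable. Its advantage per copy vanishes when many copies of the task share one budget (Theorem 4).

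## Discussion

For linear-Gaussian trained models, robust active inference has a complete solution under priced ambiguity. Without ambiguity, information gain in these models does not depend on the policy [10]. Against reactive environments it can, yet Theorem 3 shows that nonlinear probing gains nothing.

The results have three limits. The sensor model is trusted. The trained model is linear and the loss is quadratic. Finally, ambiguity is pooled over time. The per-step ambiguity sets of [1] lie inside our set when $\eta$ is at least the sum of their largest radii. Our policies thus carry a guarantee over those sets, but we do not claim that they are optimal for them.

## Methods

**The model.** For $k=1,\dots,N$, the variables $u_k,w_k,y_k$ are generated in this order, with

$$x_k=A_kx_{k-1}+B_ku_k+E_kw_k,\qquad y_k=C_kx_k+v_k,\qquad x_0=0.$$

Dimensions may vary with $k$ and may be zero, so a random initial state is included. The sensor noise $v_k$ is standard normal and independent of everything earlier. In the trained model, so is $w_k$. Stacking over time gives

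$$y=Gu+z,\qquad z=Hw+v,$$

with $G$ and $H$ causal. We write $d\ge1$ for the dimension of $w$.

An *environment* is any sequence of kernels $p_k$ that draw $w_k$ given all earlier actions, disturbances and readings, including $u_k$. We set

$$D(\pi,p)=\sum_k\mathbb E\,D_{\rm KL}\big(p_k(\cdot\mid\text{past})\,\|\,\mathcal N(0,I)\big).$$

Order the scalar coordinates within each time step. Each action coordinate $i$ has an information set $I_i$ of earlier action and reading coordinates. A *policy* draws $u_i$, with fresh randomness, from an arbitrary kernel $\pi_i$ given the coordinates in $I_i$. We assume:

- **A1.** $q$ is a non-degenerate Gaussian density and $c$ is a non-negative quadratic polynomial.
- **A2.** If an action $j$ is in $I_i$, then $I_j\subseteq I_i$. If a reading $l$ is in $I_i$, then so is every action $j$ with $G_{lj}\ne0$.

A2 is partial nestedness [9]. It holds automatically for a single agent that remembers its past.

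**Linear-Gaussian policies.** These are the policies in which each $u_i$ is Gaussian, with mean affine in its information and constant positive variance. By A2 and forward substitution, they are exactly the policies

$$u_i^\theta=\kappa_i+\sum_{l\in I_i}K_{il}z_l+\sum_{j\in I_i}S_{ij}\varepsilon_j+S_{ii}\varepsilon_i,\qquad S_{ii}>0,\tag{3}$$

where the $\varepsilon_i$ are fresh standard normals. The parameters $\theta=(\kappa,K,S)$ range over an open convex set $\Theta$.

**Resolution engine.** Put

$$\Omega=(\varepsilon_1,w_1,v_1,\dots,\varepsilon_N,w_N,v_N),\qquad O=(\varepsilon,z).$$

Call the coordinates of $\varepsilon$ and $v$ *trusted*. Let $\bar P$ be the standard normal law of $\Omega$. Let $\mathcal P$ be the set of laws $P$ with $D(P):=D_{\rm KL}(P\|\bar P)<\infty$ under which each trusted coordinate is standard normal and independent of all earlier coordinates.

Under (3), the history is an invertible causal affine function of $\Omega$. Hence environments with finite $D$ correspond to members of $\mathcal P$, and $D(\theta,p)=D(P)$ by the chain rule.

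Write $Q(w,v,u)=c-\ln q$. By A1 this is a convex quadratic, and it is $\mu$-strongly convex in $u$ for some $\mu>0$. With $Q_\theta(\Omega)=Q(w,v,u^\theta)$ and $h$ denoting differential entropy, (1) becomes

$$F(\theta,P)=\mathbb E_PQ_\theta-\sum_i\ln S_{ii}-h_P(O).\tag{4}$$

Set $L_\lambda(\theta,P)=F(\theta,P)-\lambda D(P)$. Then $J_\lambda(\theta)=\sup_{P\in\mathcal P}L_\lambda(\theta,P)$ is jointly convex and lower semicontinuous in $(\theta,\lambda)$. The engine minimizes $J_\lambda(\theta)$ over $\theta$ when ambiguity is priced. For a hard radius it solves

$$R^{\rm lin}(\eta)=\min_{\theta\in\Theta,\ \lambda\ge0}\ \big[J_\lambda(\theta)+\lambda\eta\big].\tag{5}$$

Both minima are attained, the second for $\eta>0$. Indeed, $J_\lambda(\theta)\ge F(\theta,\bar P)\ge0$, and $F(\cdot,\bar P)$ has compact sublevel sets in $\Theta$: it grows quadratically in $\theta$ and diverges as any $S_{ii}\to0$.

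Finally, let $M(\theta)\succeq0$ be the Hessian of $Q_\theta$ in $w$. Each function $\theta\mapsto m^\top M(\theta)m$ is convex. Define

$$\ell(\theta)=\lambda_{\max}\big(M(\theta)\big),\qquad \lambda_\infty=\inf_\theta\ell(\theta).$$

The critical price $\lambda_\infty$ is a squared finite-horizon $H_\infty$ gain.

# Supplementary Information

We recall some background (Sec. S1), relate the results to earlier work (Sec. S2), state them formally (Sec. S3) and prove them (Sec. S4).

## S1. Background

We write $P_O$ for the law of $O$ under $P$. We write $P^m$ for the law obtained from $P$ by adding a constant $m\in\mathbb R^d$ to $w$. A law at finite divergence from a non-degenerate Gaussian has finite second moments and finite entropy. Besides the chain rule, we use the following standard facts.

- **B1.** If $P$ has mean $b$, then $D_{\rm KL}(P\|\mathcal N(a,\Sigma))\ge\frac12(b-a)^\top\Sigma^{-1}(b-a)$.
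- **B2** (Gross [11]). If $P$ has a smooth positive density $f$ with respect to $\mathcal N(a,\Sigma)$, then $D_{\rm KL}(P\|\mathcal N(a,\Sigma))\le\frac12\mathbb E_P[(\nabla\ln f)^\top\Sigma\,\nabla\ln f]$.
- **B3** (Talagrand [12]). If $U$ is a non-decreasing function of a standard normal $\varepsilon$, then $\mathbb E(U-\varepsilon)^2\le2D_{\rm KL}(\mathrm{law}(U)\|\mathcal N(0,1))$. Applied to $U/S$, for $U$ of finite variance and entropy and $S>0$, this reads
$$h(U)-h(\varepsilon)\le\ln S+\mathbb E[U\varepsilon]/S-1.$$
- **B4** (Danskin [23]). Consider the maximum, over a compact set, of a smooth function depending on parameters. Wherever the maximizer is unique, this maximum is differentiable in the parameters, and its gradient is computed with the maximizer held fixed.

## S2. Relating the Results to Other Frameworks

DR-FREE [1] and its extension to ambiguous generative models [18] assume an observed state. With hidden states, linear policies are known to be optimal in risk-sensitive control [4] and in the related minimax problem with a relative-entropy constraint [5]. The closest recent theorems are those of Taşkesen et al. [6] and Fochesato et al. [7]. They concern expected quadratic cost and exogenous noise, with one ambiguity set per noise term. Our set is different, so our theorems do not contain theirs.

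These objectives are linear in the law of the environment, which makes the adversary's problem concave. Ours is not concave when $\lambda<1$ and $H\ne0$. To see this, mix two distant translates of $\bar P$ with equal weights. Both $h(\Omega)$ and $h(O)$ rise by nearly $\ln2$, so $L_\lambda$ falls below its average by nearly $(1-\lambda)\ln2$.

In experimental design, Go and Isaac [3] linearize the worst-case information gain over a KL ball of priors. Abdulsamad et al. [17] obtain a tractable criterion by letting the likelihood vary as well.

Without feedback, Theorem 1 is an entropic form of Gaussian hypercontractivity [11, 13], and the related Gaussian extremality is known from Liu and Viswanath [14]. The feedback bounds of Polyanskiy and Wu [22] use contraction coefficients taken over all inputs, which equal $1$ for Gaussian channels. We are not aware of an earlier sharp inequality that allows both memory and feedback. The martingale in our proof is a discrete relative of those used by Lehec [15] and by Chen and Eldan [16].

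Several other devices are borrowed. Parametrization (3) uses purified outputs [19]. Making the worst environment exogenous follows Hansen and Sargent [8]. The truncated Gaussian prior in Theorem 4(ii) follows Pinsker [20], and the estimator in Theorem 4(iii) follows Bickel [21].

## S3. Resolution Engine Details

We begin with the inequality. It is independent of the control problem, and it also allows the measurements to be chosen adaptively.

**Theorem 1 (strong data processing with feedback).** Let $\gamma$ be the standard normal law of a sequence of vectors $(\varepsilon_1,\xi_1,v_1,\dots,\varepsilon_N,\xi_N,v_N)$. Let $P$ be any law under which each $\varepsilon_k$ and each $v_k$ is standard normal and independent of the earlier vectors. Put $\xi=(\xi_1,\dots,\xi_N)$ and

$$Z_k=H_k\xi+v_k,$$

where the matrix $H_k$ is a measurable function of $(\varepsilon_{\le k},Z_{<k})$ and acts only on $\xi_{\le k}$. If $\sum_kH_k^\top H_k\preceq sI$ always, then

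$$D_{\rm KL}(P_{\varepsilon,Z}\|\gamma_{\varepsilon,Z})\le\frac{s}{1+s}\,D_{\rm KL}(P\|\gamma).$$

If the $H_k$ are deterministic and $s=\lambda_{\max}(\sum_kH_k^\top H_k)$, then a non-zero translation of $\xi$ gives equality.

The remaining statements assume A1–A2. The first solves the inner maximization.

**Theorem 2 (the worst environment).** Let $\theta\in\Theta$.

(i) If $\lambda>\ell(\theta)$, then $L_\lambda(\theta,\cdot)$ has a unique maximizer in $\mathcal P$, and it is Gaussian. It is the limit of the Gaussian iterates

$$\gamma_0=\bar P,\qquad\gamma_{t+1}=\arg\max_{P\in\mathcal P}\ \big\{\mathbb E_P[Q_\theta+\ln\gamma_{t,O}(O)]-\lambda D(P)\big\}.\tag{6}$$

If $\lambda<\ell(\theta)$, then $J_\lambda(\theta)=\infty$.

(ii) For every $\eta>0$, a Gaussian member of $\mathcal P$ attains $R_\eta(\theta)$, and

$$R_\eta(\theta)=\min_{\lambda\ge0}\,[J_\lambda(\theta)+\lambda\eta].$$

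In particular, (5) gives the best linear-Gaussian policy.

Each step of (6) is an ordinary linear-quadratic problem with a KL penalty. Next we allow arbitrary policies.

**Theorem 3 (priced ambiguity).** For every $\lambda>0$,

$$\inf_\pi J_\lambda(\pi)=\min_{\theta\in\Theta}J_\lambda(\theta).$$

This value is finite if $\lambda>\lambda_\infty$ and infinite if $\lambda<\lambda_\infty$.

For the last theorem, the *$n$-fold task* consists of $n$ copies of the model, run in parallel or in succession, with product generative model and summed loss. Its information sets satisfy A2 and agree with the original ones within each copy. Both the policy and the environment may couple the copies.

**Theorem 4 (hard radius).** Let $\eta>0$ and let $(\theta^\star,\lambda^\star)$ solve (5).

(i) If $\lambda^\star>\ell(\theta^\star)$, then $\theta^\star$ minimizes $R_\eta$ over all policies. This condition holds whenever $\lambda^\star>1$, and hence at every radius if $\lambda_\infty>1$.

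(ii) In the $n$-fold task with radius $n\eta$, using $\theta^\star$ in every copy guarantees free energy at most $nR^{\rm lin}(\eta)$. Moreover,

$$\lim_{n\to\infty}\frac1n\inf_\pi R_{n\eta}(\pi)=R^{\rm lin}(\eta).$$

(iii) There is a model with one scalar disturbance, one reading and one action, and a radius $\eta$, for which $\inf_\pi R_\eta(\pi)<R^{\rm lin}(\eta)$.

## S4. Proving the Statements

### S4.1 Instrumental Results

**Proof of Theorem 1.** We may assume $D_{\rm KL}(P\|\gamma)<\infty$. Expectations are under $P$. Define

$$\mathcal G_k=\sigma(\varepsilon_{\le k},Z_{\le k}),\qquad\Pi_k=\Big(I+\sum_{j\le k}H_j^\top H_j\Big)^{-1},\qquad b_k=\sum_{j\le k}H_j^\top Z_j,$$

with $\Pi_0=I$. Under $\gamma$, the law of $\xi$ given $\mathcal G_k$ is $\mathcal N(\Pi_kb_k,\Pi_k)$. We measure the error of this Gaussian filter by

$$a_k=\Pi_k^{-1}\big(\mathbb E[\xi\mid\mathcal G_k]-\Pi_kb_k\big).$$

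*Step 1: the error is a martingale.* We have $\Pi_k^{-1}\xi-b_k=\xi-\sum_{j\le k}H_j^\top v_j$. For $j>k$, the noise $v_j$ is centred and independent of $(H_j,\mathcal G_k)$. Therefore

$$a_k=\mathbb E\Big[\xi-\sum_{j=1}^NH_j^\top v_j\ \Big|\ \mathcal G_k\Big],$$

which is a square-integrable martingale whatever feedback $P$ uses.

*Step 2: the visible divergence.* The $\varepsilon_k$ contribute nothing to the chain rule for $D_O:=D_{\rm KL}(P_{\varepsilon,Z}\|\gamma_{\varepsilon,Z})$. To treat $Z_k$, condition on $(\varepsilon_{\le k},Z_{<k})$.

Since $H_k$ acts only on $\xi_{\le k}$, the noise $v_k$ is conditionally independent of $H_k\xi$. So the conditional density of $Z_k$ is a Gaussian convolution. It is smooth and positive, and differentiation under the integral shows that its logarithmic gradient is $H_k\mathbb E[\xi\mid\mathcal G_k]-Z_k$.

Under $\gamma$, the logarithmic gradient is $H_k\Pi_kb_k-Z_k$ and the conditional covariance is $\Sigma_k=I+H_k\Pi_{k-1}H_k^\top$. The two gradients differ by $H_k\Pi_ka_k$.

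The Woodbury identity gives $\Pi_kH_k^\top=\Pi_{k-1}H_k^\top\Sigma_k^{-1}$, and hence

$$\Pi_kH_k^\top\Sigma_kH_k\Pi_k=\Pi_{k-1}-\Pi_k.$$

This matrix is positive semidefinite and $\mathcal G_k$-measurable. By B2, followed by Step 1 and conditional Jensen,

$$D_O\le\frac12\sum_k\mathbb E\big[a_k^\top(\Pi_{k-1}-\Pi_k)a_k\big]\le\frac12\,\mathbb E\big[a_N^\top(I-\Pi_N)a_N\big].$$

*Step 3: the hidden divergence.* The map $(\varepsilon,\xi,v)\mapsto(\varepsilon,Z,\xi)$ is a bijection. The chain rule, with B1 applied to the law of $\xi$ given $\mathcal G_N$, yields

$$D_{\rm KL}(P\|\gamma)-D_O\ge\frac12\,\mathbb E\big[a_N^\top\Pi_Na_N\big].$$

By hypothesis $I-\Pi_N\preceq s\Pi_N$. Thus $D_O\le s\,(D_{\rm KL}(P\|\gamma)-D_O)$, which is the inequality.

For deterministic $H_k$, translating $\xi$ by $a$ has total divergence $|a|^2/2$ and visible divergence $a^\top(I-\Pi_N)a/2$. A top eigenvector of $I-\Pi_N$ gives equality. ∎

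Call a Gaussian $\gamma\in\mathcal P$ *stationary* if it is a critical point of $L_\lambda(\theta,\cdot)$ within the Gaussian members of $\mathcal P$. Theorem 1 turns this local, finite-dimensional condition into global optimality.

**Lemma 1.** Let $\lambda>\ell(\theta)$. Then a stationary Gaussian $\gamma$ exists, and any such $\gamma$ is the unique maximizer of $L_\lambda(\theta,\cdot)$ over $\mathcal P$. On the set $\{\lambda>\ell(\theta)\}$, this maximizer is continuous in $(\theta,\lambda)$. On the same set, $J$ is differentiable, and its gradient is that of $L$ with $\gamma$ held fixed.

**Proof.** Write $L=L_\lambda(\theta,\cdot)$. Up to a constant,

$$L(P)=\mathbb E_P\big[Q_\theta-\tfrac\lambda2|\Omega|^2\big]+\lambda h_P(\Omega)-h_P(O).\tag{7}$$

*Existence.* The Gaussian members of $\mathcal P$ are the laws of $a+T\Omega_0$ with $\Omega_0\sim\bar P$. Here $T$ is lower triangular with positive diagonal, and the trusted rows of $(a,T)$ are those of $(0,I)$.

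Since $M(\theta)\prec\lambda I$, the first term of (7) is a quadratic in the remaining rows with negative definite leading part. The second term is $\lambda\sum_i\ln T_{ii}$ plus a constant. The third is bounded above, because each coordinate of $O$ contains a fresh standard normal. So $L$ has compact superlevel sets among Gaussians, locally uniformly in $(\theta,\lambda)$. A Gaussian maximizer therefore exists, and it is stationary.

*An exact identity.* Let $\gamma$ be stationary. Identifying laws with their densities, define the quadratic

$$f=Q_\theta-\tfrac\lambda2|\Omega|^2-\lambda\ln\gamma(\Omega)+\ln\gamma_O(O).$$

For every $P\in\mathcal P$, (7) gives

$$L(P)-L(\gamma)=\mathbb E_Pf-\mathbb E_\gamma f+D_{\rm KL}(P_O\|\gamma_O)-\lambda D_{\rm KL}(P\|\gamma).$$

The first and second moments of members of $\mathcal P$ lie in the affine space defined by $\mathbb E\Omega_i=0$ and $\mathbb E\Omega_i\Omega_j=\mathbf 1_{i=j}$, for $i$ trusted and $j\le i$. The Gaussian members fill a relatively open subset of this space.

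Both divergences vanish to second order at $\gamma$. Stationarity thus says that $\mathbb E_Pf$, an affine function of the moments, has zero derivative on this space. It is therefore constant on $\mathcal P$, and

$$L(P)-L(\gamma)=D_{\rm KL}(P_O\|\gamma_O)-\lambda D_{\rm KL}(P\|\gamma)\qquad(P\in\mathcal P).\tag{8}$$

*Applying Theorem 1.* Let $(a,T)$ be the parameters of $\gamma$, and use the coordinates $\Omega_0=T^{-1}(\Omega-a)=(\varepsilon,\xi,v)$. This change is causal and fixes the trusted coordinates.

Each $w_k$ is affine in $(\xi_{\le k},\varepsilon_{\le k},v_{<k})$. Substituting $v_j=z_j-(Hw)_j$ recursively makes it affine in $(\xi_{\le k},\varepsilon_{\le k},z_{<k})$. Hence

$$z_k=Z_k+(\text{an affine function of }\varepsilon_{\le k},z_{<k}),\qquad Z_k=H_k\xi+v_k,$$

for deterministic matrices $H_k$ acting only on $\xi_{\le k}$. So $O$ and $(\varepsilon,Z)$ determine each other. By Theorem 1 there is a constant $\rho$ with

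$$D_{\rm KL}(P_O\|\gamma_O)\le\rho\,D_{\rm KL}(P\|\gamma)\qquad(P\in\mathcal P).$$

Equality holds at some $P=\gamma^m$ with $m\ne0$, because translations of $\xi$ are translations of $w$.

Translations do not change entropies. By (7) and stationarity,

$$L(\gamma^m)-L(\gamma)=\tfrac12m^\top(M(\theta)-\lambda I)m<0.$$

Comparing with (8) shows that $\rho<\lambda$. Then (8) gives

$$L(P)\le L(\gamma)-(\lambda-\rho)\,D_{\rm KL}(P\|\gamma)\qquad(P\in\mathcal P),$$

so $\gamma$ is the unique maximizer. Continuity follows from uniqueness and the locally uniform compactness above. Differentiability follows from B4. ∎

The next lemma transfers lower bounds from linear policies to arbitrary ones. It uses a Gaussian environment with a random bias.

**Lemma 2.** Let $\gamma\in\mathcal P$ be Gaussian and let $m\sim\mathcal N(0,\Gamma)$ with $\Gamma\succeq0$. Suppose that $\theta$ minimizes $\mathbb E_mF(\cdot,\gamma^m)$ over $\Theta$. Put

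$$g_i=\partial_{u_i}Q(w,v,u^\theta)-\varepsilon_i/S_{ii},$$

and let $\sigma_i^2$ be the variance of $g_i$ under the mixture $\hat\gamma=\mathbb E_m\gamma^m$. Then for every policy $\pi$ there are environments $p^m$ and a measurable function $\Delta$, with values in $(-\infty,\infty]$, such that

$$D(\pi,p^m)\le D(\gamma^m),\qquad F(\pi,p^m)\ge F(\theta,\gamma^m)+\Delta(m).$$

Moreover, for every set $A$ of biases with positive probability,

$$\mathbb E[\Delta(m)\mid m\in A]\ge-\frac1\mu\Big(\sum_i\sigma_i^2\Big)\ln\frac1{\Pr(A)}.\tag{9}$$

In particular, $\mathbb E\Delta(m)\ge0$.

**Proof.** *The environment.* Let $\Phi$ be the standard normal distribution function. Recursively define $u_i^\pi$ as the $\Phi(\varepsilon_i)$-quantile of $\pi_i$. By A2 and induction, $u_i^\pi$ is a fixed function of

$$\mathcal I_i=\big(\varepsilon_i,\ (\varepsilon_j)_{j\in I_i},\ (z_l)_{l\in I_i}\big).$$

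The environment $p^m$ inverts this construction. It recovers $\varepsilon_i$ by applying the conditional distribution function of $\pi_i$, and then $\Phi^{-1}$, to the observed action. It recovers $v$ from the readings. It then draws $w_k$ from its conditional law under $\gamma^m$ given the earlier coordinates of $\Omega$.

If it ever meets an action kernel without a density, it follows the trained model from then on. If this happens with positive probability, then $F=\infty$ and $D\le D(\gamma^m)$. Otherwise $\Omega$ has law $\gamma^m$, the actions are $u^\pi$, and $D=D(\gamma^m)$.

*The comparison.* Let $e=u^\pi-u^\theta$ and

$$\Delta(m)=\mathbb E_{\gamma^m}\big[g^\top e+\tfrac\mu2|e|^2\big].$$

The integrand is at least $-|g|^2/(2\mu)$, so $\Delta$ is well defined. To prove the bound on $F$, we may assume $F(\pi,p^m)<\infty$. The second moments and entropies below are then finite.

The sequences $(u,y)$ and $(\varepsilon,z)$ generate the same filtration up to null sets, and each $y_l-z_l$ depends only on earlier actions. The chain rule gives

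$$h(y,u)=h_{\gamma^m}(O)+\sum_i\big[h(u_i\mid I_i)-h(\varepsilon_i)\big].$$

Apply B3 conditionally with $S=S_{ii}$, and use $\mathbb E[u_i^\theta\varepsilon_i]=S_{ii}$. This yields

$$h(u_i\mid I_i)-h(\varepsilon_i)\le\ln S_{ii}+\mathbb E[e_i\varepsilon_i]/S_{ii}.$$

Strong convexity gives

$$Q(w,v,u^\pi)\ge Q_\theta+\nabla_uQ(w,v,u^\theta)^\top e+\tfrac\mu2|e|^2.$$

Combining these three displays with (4) proves the bound on $F$.

*Averaging.* The mixture $\hat\gamma$ is Gaussian, and under it $\varepsilon_i$ is independent of all earlier coordinates. The first-order conditions for $\theta$ say that, under $\hat\gamma$, $g_i$ is centred and uncorrelated with every coordinate of $\mathcal I_i$. Since $g_i$ is affine in $\Omega$, it has law $\mathcal N(0,\sigma_i^2)$ and is independent of $\mathcal I_i$.

Let $\hat\gamma_A$ be the mixture conditioned on $m\in A$. Its density with respect to $\hat\gamma$ is at most $1/\Pr(A)$, so its divergence from $\hat\gamma$ is at most $\ln(1/\Pr(A))$. Put $\hat g_i=\mathbb E_{\hat\gamma_A}[g_i\mid\mathcal I_i]$. The chain rule and B1 give

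$$\mathbb E_{\hat\gamma_A}\hat g_i^2\le2\sigma_i^2\ln(1/\Pr(A)).$$

If $e$ is not square-integrable under $\hat\gamma_A$, the left side of (9) is $+\infty$. Otherwise, since $e_i$ is a function of $\mathcal I_i$, it equals

$$\sum_i\mathbb E_{\hat\gamma_A}\big[\hat g_ie_i+\tfrac\mu2e_i^2\big]\ge-\frac1{2\mu}\sum_i\mathbb E_{\hat\gamma_A}\hat g_i^2.$$

This proves (9). ∎

It remains to find nearly least favourable biases. For $m\sim\mathcal N(0,\Gamma)$, direct expansion gives

$$\mathbb E_mF(\theta,\gamma^m)=F(\theta,\gamma)+\tfrac12\operatorname{tr}\big(M(\theta)\Gamma\big),\qquad\mathbb E_mD(\gamma^m)=D(\gamma)+\tfrac12\operatorname{tr}\Gamma.\tag{10}$$

**Lemma 3.** Let $\delta>0$.

(a) For each $\lambda>\lambda_\infty$ there are $\theta,\gamma,\Gamma$ satisfying the hypotheses of Lemma 2 with

$$\mathbb E_mL_\lambda(\theta,\gamma^m)=J_\lambda(\theta)-\delta d/2.$$

(b) For each $\eta>0$ there are $\lambda,\theta,\gamma,\Gamma$ as in (a) that also satisfy $\mathbb E_mD(\gamma^m)=\eta$.

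**Proof.** (a) Minimize

$$J_\lambda(\theta)-\tfrac\delta2\ln\det\big(\lambda I-M(\theta)\big)\tag{11}$$

over the non-empty open set $\{\theta:\ell(\theta)<\lambda\}$. The barrier term is at least $-\frac{\delta d}2\ln\lambda$ and diverges as $\ell(\theta)\uparrow\lambda$. Since also $J_\lambda\ge F(\cdot,\bar P)$, a minimizer $\theta$ exists.

Let $\gamma$ be the maximizer from Lemma 1 and put $\Gamma=\delta(\lambda I-M(\theta))^{-1}$. By Lemma 1, the gradient of (11) at $\theta$ equals that of

$$\theta'\mapsto F(\theta',\gamma)+\tfrac12\operatorname{tr}\big(M(\theta')\Gamma\big).$$

By (10), this is the convex function $\mathbb E_mF(\cdot,\gamma^m)$, so $\theta$ minimizes it. Again by (10),

$$\mathbb E_mL_\lambda(\theta,\gamma^m)=J_\lambda(\theta)-\tfrac12\operatorname{tr}\big((\lambda I-M(\theta))\Gamma\big)=J_\lambda(\theta)-\delta d/2.$$

(b) Add $\lambda\eta$ to (11) and minimize over $(\theta,\lambda)$ jointly. A minimizer exists because $\lambda\eta$ dominates $\ln\lambda$. The argument of (a) applies to it. The derivative in $\lambda$ gives $\eta=D(\gamma)+\frac12\operatorname{tr}\Gamma$. ∎

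### S4.2 Finding the Worst Environment

**Proof of Theorem 2.** (i) If $\lambda<\ell(\theta)$, translating along a top eigenvector of $M(\theta)$ sends (7) to $+\infty$. For $\lambda>\ell(\theta)$, Lemma 1 gives the maximizer, and only the convergence of (6) remains.

Up to a constant, the objective in (6) is

$$L^{(t)}(P)=L(P)-D_{\rm KL}(P_O\|\gamma_{t,O}).$$

It has the form (7), with the last entropy removed and a concave quadratic added to $Q_\theta$. The first two steps in the proof of Lemma 1 apply to it. They give a Gaussian $\gamma_{t+1}$ with

$$L^{(t)}(P)=L^{(t)}(\gamma_{t+1})-\lambda D_{\rm KL}(P\|\gamma_{t+1})\qquad(P\in\mathcal P).$$

Taking $P=\gamma_t$ shows that $L(\gamma_{t+1})\ge L(\gamma_t)+\lambda D_{\rm KL}(\gamma_t\|\gamma_{t+1})$. So the iterates stay in a compact set, and the divergence between successive iterates tends to zero.

Let $\gamma$ be a limit point. Passing to the limit in $L^{(t)}(P)\le L(\gamma_{t+1})$ gives $L(P)-D_{\rm KL}(P_O\|\gamma_O)\le L(\gamma)$ for all Gaussian $P\in\mathcal P$. Hence $\gamma$ is stationary, and by Lemma 1 it is the maximizer.

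(ii) Clearly $R_\eta(\theta)\le J_\lambda(\theta)+\lambda\eta$ for all $\lambda\ge0$. It suffices to find $\lambda\ge0$ and a Gaussian maximizer of $L_\lambda(\theta,\cdot)$ with $D=\eta$.

Write $\ell=\ell(\theta)$, and let $\gamma(\lambda)$ be the maximizer for $\lambda>\ell$. For fixed $\lambda_1>\ell$ and any $\lambda>\lambda_1$,

$$F(\theta,\bar P)\le J_\lambda(\theta)\le J_{\lambda_1}(\theta)-(\lambda-\lambda_1)D(\gamma(\lambda)).$$

So $D(\gamma(\lambda))\to0$ as $\lambda\to\infty$. By continuity, either $D(\gamma(\lambda))=\eta$ for some $\lambda>\ell$, and we are done, or $D(\gamma(\lambda))<\eta$ for all $\lambda>\ell$.

Consider the second case. The Gaussians with $D\le\eta$ form a compact set, so $\gamma(\lambda)$ has a limit point $\gamma$ as $\lambda\downarrow\ell$. Passing to the limit in the optimality inequality shows that $\gamma$ maximizes $L_\ell(\theta,\cdot)$ over $\mathcal P$.

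Let $b$ be a top eigenvector of $M(\theta)$. By (7), $t\mapsto L_\ell(\theta,\gamma^{tb})$ is affine. It is maximal at $t=0$, so it is constant. Since $D(\gamma)\le\eta$ and $D(\gamma^{tb})\to\infty$, some $\gamma^{tb}$ is a maximizer with $D=\eta$. ∎

### S4.3 Finding the Optimal Policy

**Proof of Theorem 3.** Put $V(\lambda)=\min_\theta J_\lambda(\theta)$. We show that $J_\lambda(\pi)\ge V(\lambda)$ for every policy $\pi$.

*Case $\lambda>\lambda_\infty$.* Lemma 1 shows that $V(\lambda)<\infty$. Lemmas 2 and 3(a) give

$$J_\lambda(\pi)\ge\mathbb E_m\big[L_\lambda(\theta,\gamma^m)+\Delta(m)\big]\ge V(\lambda)-\delta d/2.$$

Now let $\delta\to0$.

*Case $\lambda<\lambda_\infty$.* The function $\operatorname{tr}(M(\theta)\Gamma)$ is convex in $\theta$ and linear in $\Gamma$. The set $\{\Gamma\succeq0,\ \operatorname{tr}\Gamma=1\}$ is compact and convex. By Sion's minimax theorem [24], it contains a $\Gamma$ with $\operatorname{tr}(M(\theta)\Gamma)\ge\lambda_\infty$ for all $\theta$.

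Apply Lemma 2 with $\gamma=\bar P$ and bias covariance $t\Gamma$. The required minimizer $\theta$ exists by (10) and the compactness of the sublevel sets of $F(\cdot,\bar P)$. Using (10) and $F\ge0$,

$$J_\lambda(\pi)\ge\mathbb E_mL_\lambda(\theta,\bar P^m)\ge\tfrac t2(\lambda_\infty-\lambda).$$

Letting $t\to\infty$ gives $J_\lambda(\pi)=\infty$.

*Case $\lambda=\lambda_\infty$.* For $\lambda'>\lambda$, the first case gives $J_\lambda(\pi)\ge J_{\lambda'}(\pi)\ge V(\lambda')$. The function $V$ is lower semicontinuous, because $J$ is jointly lower semicontinuous and dominates $F(\cdot,\bar P)$. Letting $\lambda'\downarrow\lambda$ completes the proof. ∎

### S4.4 Determining the Role of a Hard Radius

**Proof of Theorem 4(i).** If $\lambda^\star>\ell(\theta^\star)$, Lemma 1 makes the objective of (5) differentiable at its minimizer. Let $\gamma$ be the corresponding worst Gaussian. The first-order conditions say that $D(\gamma)=\eta$ and that $\theta^\star$ minimizes $F(\cdot,\gamma)$. Lemma 2 with $\Gamma=0$ gives, for every $\pi$,

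$$R_\eta(\pi)\ge F(\theta^\star,\gamma)=R^{\rm lin}(\eta).$$

Since $J_{\lambda^\star}(\theta^\star)$ is finite, we always have $\lambda^\star\ge\ell(\theta^\star)\ge\lambda_\infty$. Suppose that $\lambda^\star=\ell(\theta^\star)>1$, and let $b$ be a unit top eigenvector of $M(\theta^\star)$. Starting from $\bar P$, add $t\zeta b$ to $w$, where $\zeta$ is an independent standard normal.

The resulting law lies in $\mathcal P$, and the first term of (7) does not change. The entropy $h(\Omega)$ rises by $\frac12\ln(1+t^2)$, while $h(O)$ rises by at most $\ln t$ plus a constant. So $L_{\lambda^\star}\to\infty$ as $t\to\infty$, a contradiction. ∎

**Proof of Theorem 4(ii).** *Upper bound.* Fix $\lambda>\ell(\theta^\star)$, and take $\gamma$ and $f$ from the proof of Lemma 1. Under any admissible law for the $n$-fold task, the marginal of each copy lies in $\mathcal P$. So the sum of the $n$ copies of $f$ has constant expectation, and $\gamma^{\otimes n}$ is stationary for the repeated policy. By Lemma 1, that policy has priced value $nJ_\lambda(\theta^\star)$.

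Its free energy at radius $n\eta$ is therefore at most $n[J_\lambda(\theta^\star)+\lambda\eta]$. Let $\lambda\downarrow\lambda^\star$ and use $J_\lambda\le J_{\lambda^\star}$.

*Lower bound.* Fix $0<\eta'<\eta$ and $\delta>0$. Lemma 3(b) provides $\theta,\gamma,\Gamma$ with

$$\mathbb E_mD(\gamma^m)=\eta',\qquad\mathbb E_mF(\theta,\gamma^m)\ge R^{\rm lin}(\eta')-\delta d/2.$$

Give the copies independent biases $m_1,\dots,m_n$. Under the Gaussian mixture, each $g_i$ is centred and independent of its own information and of all other copies. So the repeated policy satisfies the first-order conditions of the $n$-fold task. By convexity it is a minimizer, and Lemma 2 applies with $\sum_i\sigma_i^2$ proportional to $n$.

Let $A=\{\sum_jD(\gamma^{m_j})\le n\eta\}$. By the law of large numbers, $\Pr(A)\to1$, so the right side of (9) is $o(n)$ in absolute value. For biases in $A$, the environments of Lemma 2 respect the radius $n\eta$. By symmetry among the copies, and uniformly in $\pi$,

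$$\frac1nR_{n\eta}(\pi)\ge\mathbb E\big[F(\theta,\gamma^{m_1})\mid A\big]-o(1)\ge R^{\rm lin}(\eta')-\delta d/2-o(1).$$

The function $R^{\rm lin}$ is finite and concave on $(0,\infty)$, hence continuous. Let $n\to\infty$, then $\delta\to0$ and $\eta'\uparrow\eta$. ∎

**Proof of Theorem 4(iii).** The agent reads $y=w+v$ and then chooses $u$. The loss is $(w-u)^2$ and $q=\mathcal N(0,\beta^{-1}I)$. Put $\eta=\tau^2/2$, with $\tau$ large.

First omit from $F$ the term $\frac\beta2\mathbb E(y^2+u^2)$. For a policy $u=\psi(y)+S\varepsilon$, what remains is

$$\mathbb E(w-\psi(y))^2-I(w;y),\tag{12}$$

plus a quantity depending only on $S$ and $\beta$. Here $I$ is mutual information. We use the optimal $S$ throughout and compare worst cases of (12).

*Affine $\psi$.* Take $w\sim\mathcal N(\pm m,\tau^{-4})$, with $m$ chosen so that $D=\eta$. Then $m^2=\tau^2-O(\ln\tau)$ and $I(w;y)\le\tau^{-4}/2$. If $\psi$ has slope $K$, its squared error averaged over the two signs is at least

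$$(1-K)^2m^2+K^2\ge\frac{m^2}{1+m^2}.$$

So the worst case of (12) is at least $1-(1+o(1))\tau^{-2}$, uniformly over affine $\psi$.

*A nonlinear $\psi$.* Fix a smooth compactly supported $\varphi$ with $\varphi(t)=-\frac\pi3\tan\frac{\pi t}6$ for $|t|\le\frac52$. The function $r=2\varphi'+\varphi^2$ satisfies $|r|\le C$ for some constant $C$, and $r=-\pi^2/9$ on that interval. Take $\psi(y)=y+\tau^{-1}\varphi(y/\tau)$. Gaussian integration by parts gives

$$\mathbb E(w-\psi(y))^2=1+\tau^{-2}\,\mathbb E\,r(y/\tau).$$

Consider any law of $w$ with $D\le\eta$. If $I(w;y)\ge(C+2)\tau^{-2}$, then (12) is at most $1-2\tau^{-2}$.

Suppose instead that $I(w;y)<(C+2)\tau^{-2}$. The Gibbs variational inequality, applied to $w^2/4$, gives $\mathbb Ew^2\le2\tau^2+2\ln2$. Hence $\Pr(|w|\le2\tau)\ge\frac13$ for large $\tau$. Since

$$I(w;y)=\mathbb E_wD_{\rm KL}\big(\mathcal N(w,1)\,\|\,\mathrm{law}(y)\big),$$

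some $w_0\in[-2\tau,2\tau]$ has divergence at most $3(C+2)\tau^{-2}$. By Pinsker's inequality, $\Pr(|y|>\frac52\tau)=o(1)$, uniformly over such laws. So in both cases (12) is at most $1-(\pi^2/9-o(1))\tau^{-2}$.

Because $\pi^2/9>1$, the nonlinear policy is strictly better for large $\tau$. Fix such a $\tau$ and restore the omitted term. It is non-negative for every policy. For the nonlinear policy it is $O(\beta)$, uniformly over the ambiguity set. The strict gap therefore persists for small $\beta>0$. ∎
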